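# Scalar Gaussian Broadcasting with Action-Dependent State Information at Nested Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the Gaussian channel with action-dependent states is known when there is one receiver. We study several receivers. In our model, $L$ encoders write in turn on a common scalar Gaussian medium. Each reads the medium noncausally before writing and knows every message known to its predecessors. The result is observed by $K$ receivers in Gaussian noise of different variances. We determine the capacity region in three cases. The first allows any $K$ and $L$, provided the messages become known to the encoders in order from the weakest receiver to the strongest. It contains the Gaussian broadcast channel with action-dependent states, with any number of action stages. The second has two receivers, any $L$ and either order. The third allows any $K$, any $L$ and any order, but no random state. In all three cases, successive binning with Gaussian auxiliary variables is optimal. The general case, which combines three or more receivers, an arbitrary order and random states, remains open.

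## I. Introduction

A channel with action-dependent states models a transmitter that shapes the medium, observes the outcome, and then writes on it. Examples are a memory that is written and corrected, and a public relay whose noisy output is monitored. The action carries information, and it also determines the interference that the next writer must handle. When several receivers are served, the two roles conflict, because precoding matched to one receiver is mismatched to the others.

In this paper we consider a chain of such writers and a set of scalar Gaussian receivers. Knowledge grows along the chain: later encoders know more states and possibly more messages. Each receiver wants one message.

Gel'fand and Pinsker [1] solved the point-to-point channel with noncausal state information, and Costa [2] solved its Gaussian version. If a single encoder knows the whole state, Costa's coding also removes it from the Gaussian broadcast channel [3], [4]. Somekh-Baruch, Shamai and Verdú [5] treated two cooperating encoders of which only one knows the state. Weissman [6] introduced actions. Dikstein, Permuter and Shamai [7] found the capacity region of the Gaussian multiple-access channel (MAC) with a common message and an acting encoder. They also settled Weissman's Gaussian problem, as did Choudhuri and Mitra independently (see [7]). The paper [7] is our starting point. It has one receiver, and it closes by proposing noisy state observation and actions taken by the uninformed encoder.

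Less is known for several receivers. The degraded broadcast channel with actions was solved for causal state information in [8], [9]. The noncausal problem was studied in [10], and we know of no solution of its Gaussian version with uninformed receivers. Nested message knowledge appears in cognitive interference channels. For the two-user degraded Gaussian channel, [11] records the capacity when the primary receiver is the weaker one, and bounds otherwise. Special regimes with a state are solved in [12]. For $K$ users with cumulative message sharing, [13] approximates the sum capacity of symmetric channels.

We prove three capacity theorems.

1. Suppose the messages become known in order from the weakest receiver to the strongest. We find the region explicitly for any number of receivers and stages (Theorem 1).
2. For two receivers we remove the condition on the order (Theorem 2). This solves the Gaussian model of [7], and both variants proposed there, when the two messages go to receivers of arbitrary different noise levels.
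3. Without random states we remove the condition on the order for any number of receivers (Theorem 3). This gives the whole capacity region of the $K$-user degraded scalar Gaussian cognitive channel with cumulative message sharing.

The coding scheme is a successive form of the binning in [1], [14]. The new content is in the converses. The first adds to Bergmans' argument [15] a genie that reveals each state mixed with the signal that precedes it. The second constructs the genie from the optimality conditions of the inner bound, and combines it with a virtual receiver and Costa's concavity theorem [16]. Virtual receivers go back to Ozarow [17]; see also [18]. The third reorders the messages as the signal-to-noise ratio varies, following a differential equation. Its analytic input is the estimation-theoretic method of [19], [20].

Section II defines the model. Section III states the results and discusses special cases. Sections IV and V prove achievability and the converses. Section VI concludes, and two lemmas are proved in the appendices.

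## II. Notation and Problem Definition

Logarithms are natural. Bold letters denote random vectors in $\mathbb R^n$, and their entropies and mutual informations are divided by $n$. Differential entropy is shifted by a constant so that $\mathcal N(0,v)$ has entropy $\frac12\log v$. We write $V^j=(V_1,\dots,V_j)$ and $V_A=(V_i)_{i\in A}$.

There are independent uniform messages $M=(M_1,\dots,M_K)$ and $L$ stages. Encoder $\ell$ knows the messages in $\mathcal K_\ell$, where
$$\emptyset\ne\mathcal K_1\subseteq\dots\subseteq\mathcal K_L=\{1,\dots,K\}.$$
At stage $\ell$, nature adds to the medium a state $\mathbf W_\ell$ with i.i.d. $\mathcal N(0,Q_\ell)$ entries, $Q_\ell\ge0$. The states are independent of each other and of $M$. Encoder $\ell$ sees the entire current content of the medium and all earlier readings, and then adds $\mathbf X_\ell$. It can recompute the earlier inputs, so in effect it knows $\mathbf W^\ell$. Put
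$$\mathbf T=\sum_{\ell=1}^L(\mathbf W_\ell+\mathbf X_\ell),\qquad \mathbf Y_\tau=\mathbf T+\sqrt\tau\,\mathbf Z,$$
where $\mathbf Z$ is independent standard Gaussian noise. Receiver $k$ observes $\mathbf Y_{N_k}$, with $N_1\ge\dots\ge N_K>0$. Only marginal laws matter, so we couple the outputs to make a larger $\tau$ a degraded version of a smaller one.

**Definition 1.** A code of rates $(R_1,\dots,R_K)$ consists of encoders $\mathbf X_\ell=f_\ell(M_{\mathcal K_\ell},\mathbf W^\ell)$ with $\mathbb E\|\mathbf X_\ell\|^2\le nP_\ell$, and of decoders $\hat M_k=g_k(\mathbf Y_{N_k})$. Message $k$ takes $\lceil e^{nR_k}\rceil$ values. The capacity region is the closure of the set of rates at which all error probabilities can be made to vanish.

We use three known facts.

- **(F1)** If the tuples $(\mathbf A,\mathbf B)$ have the same normalized second moments as zero-mean jointly Gaussian tuples $(A,B)$, then $h(\mathbf A|\mathbf B)\le h(A|B)$.
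- **(F2)** For any $\mathbf T$ of finite second moment, $e(\tau)=e^{2h(\mathbf Y_\tau)}$ is concave [16]. The entropy power inequality gives $e(\tau')\ge e(\tau)+\tau'-\tau$ for $\tau'\ge\tau$, and this also holds for conditional entropies [15].
- **(F3)** Let $C$ be discrete and independent of the noise, and let $m(\gamma)=\frac1n\mathbb E\|\mathbf T-\mathbb E[\mathbf T|\mathbf Y_{1/\gamma},C]\|^2$. Then $I(\mathbf T;\mathbf Y_{1/\gamma}|C)=\frac12\int_0^\gamma m$ [19]. For bounded $\mathbf T$ we have $m'=-\frac1n\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\mathbf T|\mathbf Y_{1/\gamma},C)^2$ [21]. Hence $m'\le-m^2$, and $m/(1-\gamma m)$ is nonincreasing in $\gamma$.

## III. Capacity Results

### A. Layers and designs

Choose $a_{\ell j}\ge0$ and real $b_{\ell j}$, for $j\le\ell$, such that $\sum_{j\le\ell}(a_{\ell j}^2+b_{\ell j}^2Q_j)\le P_\ell$ for each $\ell$. Put
$$v_{2j-1}=\Big(1+\sum_{\ell\ge j}b_{\ell j}\Big)^2Q_j,\qquad v_{2j}=\Big(\sum_{\ell\ge j}a_{\ell j}\Big)^2 .$$
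We call $v$ a *profile*, and write $\mathcal V$ for the set of profiles. Layer $2j-1$ is the *state layer* of stage $j$. It is what remains of $\mathbf W_j$ after linear cancellation. Layer $2j$ is the *signal layer* of stage $j$, which encoders $j,\dots,L$ send coherently.

Stack the layers with the last one at the bottom. With $c_i=\sum_{l>i}v_l$, layer $i$ occupies the *levels* $(c_i,c_{i-1}]$. Let $\mathcal E$ be the set of levels occupied by signal layers. Let $\ell(k)$ be the first stage that knows $M_k$, and let $d_k=c_{2\ell(k)-1}$ be the top of its signal layer.

We freely delete layers of zero variance, cut a layer into consecutive pieces, and renumber. Plain letters denote the Gaussian model: the $V_i\sim\mathcal N(0,v_i)$ are independent, $T=\sum_iV_i$, and $Y_\tau$ is $T$ plus independent noise of variance $\tau$.

**Definition 2.** A *design* cuts the signal layers into finitely many pieces. It gives each piece $i$ an owner $k(i)$ whose message is known at that stage, and a variable
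$$U_i=V_i+(\text{a linear function of }V^{i-1}).$$
It also fixes a decoding order $\prec$ along which the owners are nondecreasing. The design is *admissible* if, for every signal piece,
$$\rho_i=h(V_i)-h(U_i\,|\,Y_{N_{k(i)}},U_{\prec i})>0. \tag{1}$$

### B. Capacity regions

**Theorem 1.** Suppose that each $\mathcal K_\ell$ has the form $\{1,\dots,k_\ell\}$. The capacity region is the closure of the set of rates satisfying
$$R_k\le\int_{\mathcal E\cap(p_k,\,p_{k-1}]}\frac{dz}{2(z+N_k)},\qquad k=1,\dots,K, \tag{2}$$
for some $v\in\mathcal V$ and some thresholds $0=p_K\le\dots\le p_0$ with $p_{k-1}\le d_k$.

For two receivers, the only case not covered by Theorem 1 is $\mathcal K_1=\{2\}$ with $w:=N_1>s:=N_2$. Call a nonzero signal layer *shared* if its stage knows $M_1$, and *foreign* otherwise. All foreign layers precede all shared ones. Let $d^*$ be the top level of the first shared layer, or $0$ if there is none.

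A *threshold design* chooses $p\in[0,d^*]$ and cuts the stack at level $p$. Let $\mathsf F,\mathsf B,\mathsf W$ index the foreign, shared and state layers above $p$. The layers in $\mathsf B$ go to user 1, with variables $U=(U_i)_{i\in\mathsf B}$ decoded in increasing order of $i$. Define
$$r_1=h(V_{\mathsf B})-h(U|Y_w),\qquad r_2=\sum_{j\in\mathsf F}I(V_j;Y_s,U|V^{j-1})+\int_{\mathcal E\cap(0,p]}\frac{dz}{2(z+s)} .\tag{3}$$
We call the threshold design admissible if (1) holds for every $i\in\mathsf B$.

**Theorem 2.** Let $K=2$, $\mathcal K_1=\{2\}$ and $N_1>N_2$. The capacity region is the closed convex hull of the rectangles $[0,r_1]\times[0,r_2]$, taken over all $v\in\mathcal V$ and all admissible threshold designs.

**Theorem 3.** Let $Q_1=\dots=Q_L=0$, with $K$ and the nested sets $\mathcal K_\ell$ arbitrary. The capacity region is the closed convex hull of the boxes $\prod_k[0,\rho_k]$, taken over all $v\in\mathcal V$ and all admissible designs in which each user owns at most one piece. Here pieces are indexed by their owners, and $\rho_k=0$ if user $k$ owns none.

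### C. Special cases

Write $\mathsf C(x)=\frac12\log(1+x)$.

*Case 1: The broadcast channel with action-dependent states.* Let $L=2$ and $Q_1=0$, and let both encoders know all messages. Then $\mathbf X_1$ is the action and $\mathbf X_1+\mathbf W_2$ is the state it produces. Theorem 1 applies with
$$\mathcal E=(0,v_4]\cup(v_3+v_4,\;v_2+v_3+v_4].$$
The receivers share the levels as in an ordinary Gaussian broadcast channel, except that a band of width $v_3$ is lost. Each further action stage adds one lost band.

*Case 2: The Gaussian MAC of [7].* Let $L=3$, $Q_1=Q_2=0$, $\mathcal K_1=\{1\}$, $\mathcal K_2=\{1,2\}$ and $N_1=N_2=N$. Theorem 1 gives
$$R_2\le r:=\mathsf C\Big(\frac{v_6}N\Big)+\mathsf C\Big(\frac{v_4}{v_5+v_6+N}\Big),\qquad R_1+R_2\le r+\mathsf C\Big(\frac{v_2}{v_4+v_5+v_6+N}\Big).$$
This is the region of [7]. Theorems 1 and 2 together solve the same model for all $N_1\ne N_2$.

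*Case 3: Noisy observation.* Suppose the last encoder in Case 1 or 2 reads the state through independent Gaussian noise. Replace the random state by its conditional mean given the reading, and add the error variance to every $N_k$. The result is again an instance of our model.

*Case 4: The uninformed encoder acts.* Let $K=L=2$ and $Q_1=0$, and let encoder 1 know one message. If that message is for the weaker receiver, Theorem 1 applies. Otherwise, write $(a,q,b)=(v_2,v_3,v_4)$ and $u=b-p$. Take $U=V'+\beta V_2+\alpha V_3$, where $V'$ is the upper piece of layer 4. For $u>0$, (3) becomes
$$r_1=\tfrac12\log\frac{a+q+b+w}{(p+w)D_w},\qquad r_2=\mathsf C\Big(\frac ps\Big)+\tfrac12\log\frac{D_s}{1+\alpha^2q/u+(1-\alpha)^2q/(p+s)},$$
where
$$D_\tau=1+\frac{\beta^2a+\alpha^2q}{u}+\frac{(1-\beta)^2a+(1-\alpha)^2q+aq(\alpha-\beta)^2/u}{p+\tau}.$$
The strong receiver decodes $U$ and uses it as a second observation of the action. The coefficients $\alpha,\beta$ therefore affect both rates.

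## IV. Proof of Achievability

**Lemma 4.** Every admissible design achieves $R_k=\sum_{i:k(i)=k}\rho_i$.

*Proof.* Write $U_i=V_i+L_i$. Put $\sigma_i^2=\mathrm{Var}\,L_i$ and $\beta_i=\mathsf C(\sigma_i^2/v_i)$, and fix a small $\epsilon>0$.

*Code construction.* For piece $i$, draw independent points uniformly on the sphere of radius $\sqrt{n(v_i+\sigma_i^2)}$. Form $e^{n(\rho_i-2\epsilon)}$ bins of $e^{n(\beta_i+\epsilon)}$ points each. If $\sigma_i=0$, use one point per bin.

*Encoding.* Generate the layers in order. A state layer is the appropriate multiple of $\mathbf W_j$. For a signal piece, form $\mathbf L_i$ from the earlier layers, and let a part of $M_{k(i)}$ select a bin. Let $\mathbf U_i$ be the first point in the bin whose cosine with $\mathbf L_i$ is within $n^{-1/4}$ of $\sigma_i/\sqrt{v_i+\sigma_i^2}$, or the only point if $\sigma_i=0$. Put $\mathbf V_i=\mathbf U_i-\mathbf L_i$.

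A uniform point qualifies with probability $e^{-n(\beta_i+o(1))}$, so encoding succeeds with probability tending to one. Given the past, the component of $\mathbf U_i$ orthogonal to $\mathbf L_i$ has a uniformly distributed direction. By induction, the normalized Gram matrix of all layers, states and noises converges in probability to that of the Gaussian model.

Let $\tilde{\mathbf V}_j$ be the sum of the signal pieces of stage $j$, divided by the square root of their total variance, or zero if there are none. Encoder $\ell$ sends
$$\mathbf X_\ell=\sum_{j\le\ell}\big(b_{\ell j}\mathbf W_j+a_{\ell j}\tilde{\mathbf V}_j\big).$$
It can compute this because knowledge is nested. Then $\mathbf T=\sum_i\mathbf V_i$. If $\|\mathbf X_\ell\|^2>nP_\ell$, the encoder rescales its input. With high probability this changes $\mathbf T$ by $o(\sqrt n)$ in norm, which does not affect the limiting Gram matrix.

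*Decoding.* Receiver $k$ decodes the pieces of users $1,\dots,k$ in the order $\prec$, adding noise to its output when the owner is weaker. For piece $i$ it forms the Gaussian model's linear estimate of $\mathbf U_i$ from the output and $\mathbf U_{\prec i}$. Let $\kappa_i$ be the correlation coefficient between $U_i$ and its estimate, so that $-\frac12\log(1-\kappa_i^2)=\rho_i+\beta_i$. The receiver looks for the unique point whose cosine with the estimate exceeds $\kappa_i-\delta$.

*Probability of error.* The true point passes with probability tending to one. Condition on the past, the selected index, the selected point and everything generated later. Every other point is then either uniform, or uniform conditioned on not qualifying, so its density is at most twice the uniform density. For small $\delta$ it passes with probability at most $2e^{-n(\rho_i+\beta_i-\epsilon/2)}$. There are at most $e^{n(\rho_i+\beta_i-\epsilon)}$ such points, so the error probability vanishes. ∎

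Lemma 4 and time sharing give the direct part of Theorem 3.

For the other two theorems, let $O$ be an observation available when piece $i$ is decoded. Regress $V_i$ on $(O,V^{i-1})$, and let $U_i$ be $V_i$ minus the $V^{i-1}$ part of the regression. Then $h(U_i|O)\le h(V_i|O,V^{i-1})$, so
$$\rho_i\ge I(V_i;O|V^{i-1}).$$
This is Costa's choice [2]. For $O=Y_\tau$, the right side is the integral of $1/(2(z+\tau))$ over the levels of the piece. Giving user $k$ the signal levels in $(p_k,p_{k-1}]$ therefore achieves (2). For Theorem 2, give user 2 the foreign layers with $O=(Y_s,U)$, and the signal levels below $p$ with $O=Y_s$. This achieves (3).

## V. Proof of Converse

Fix a code and put $I_k=I(M_k;\mathbf Y_{N_k})$. By Fano's inequality, it suffices to show that $(I_1,\dots,I_K)$ lies in the stated closed region.

### A. The layers of a code

**Lemma 5.** There are a profile $v\in\mathcal V$ and vectors $\mathbf V_i$ with the following properties.

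- **(P1)** $\mathbf T=\sum_i\mathbf V_i$ and $\frac1n\mathbb E\langle\mathbf V_i,\mathbf V_j\rangle=v_i1\{i=j\}$.
- **(P2)** A state layer $\mathbf V_j$ is i.i.d. $\mathcal N(0,v_j)$ and independent of $(M,\mathbf V^{j-1})$.
- **(P3)** The layers preceding the signal layer of stage $\ell$ are functions of $M_{\mathcal K_{\ell-1}}$ and of variables independent of $M$. Here $\mathcal K_0=\emptyset$.

State layers can be cut without losing these properties.

*Proof.* Let $\mathcal F_j=\sigma(M_{\mathcal K_j},\mathbf W^j)$. Put $\mathbf D_{\ell1}=\mathbb E[\mathbf X_\ell|\mathcal F_1]$, and $\mathbf D_{\ell j}=\mathbb E[\mathbf X_\ell|\mathcal F_j]-\mathbb E[\mathbf X_\ell|\mathcal F_{j-1}]$ for $2\le j\le\ell$. Write $\mathbf D_{\ell j}=b_{\ell j}\mathbf W_j+\mathbf D'_{\ell j}$ with $\mathbb E\langle\mathbf D'_{\ell j},\mathbf W_j\rangle=0$, and put $a_{\ell j}^2=\frac1n\mathbb E\|\mathbf D'_{\ell j}\|^2$.

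Martingale differences are orthogonal, so these numbers satisfy the power constraints of Section III-A. Define
$$\mathbf V_{2j-1}=\Big(1+\sum_\ell b_{\ell j}\Big)\mathbf W_j,\qquad \mathbf V_{2j}=\sum_\ell\mathbf D'_{\ell j}.$$
The power of $\mathbf V_{2j}$ is at most $(\sum_\ell a_{\ell j})^2$, and we shrink the $a_{\ell j}$ to get equality. Properties (P1)–(P3) follow.

To cut a state layer, write it as $(\theta\mathbf V_j+\mathbf G)+((1-\theta)\mathbf V_j-\mathbf G)$, where $\mathbf G$ is independent and i.i.d. $\mathcal N(0,\theta(1-\theta)v_j)$. ∎

For a state layer $j$, (P2) and (F1) give
$$I(\mathbf V_j;\mathbf Y_\tau|M,\mathbf V^{j-1})\ge\tfrac12\log\frac{c_{j-1}+\tau}{c_j+\tau}.$$
Summing over the state layers after any index $r$ yields
$$h(\mathbf Y_\tau|M,\mathbf V^r)\ge\tfrac12\log\tau+\int_{(0,c_r]\setminus\mathcal E}\frac{dz}{2(z+\tau)}. \tag{4}$$

### B. Proof of Theorem 1

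Here $d_1\ge\dots\ge d_K$. Set $p_K=0$. For $k=K,K-1,\dots$, choose $p_{k-1}\in[p_k,d_k]$ so that $I_k$ equals the integral in (2). If this succeeds for every $k$, we are done.

Suppose it first fails at $k_0$, and put $p_{k_0-1}=d_{k_0}$. For $k\ge k_0$ define
$$\omega_k=\int_{(p_k,p_{k-1}]\setminus\mathcal E}\frac{dz}{2(z+N_k)}.$$
Then
$$I_k+\omega_k\ge\tfrac12\log\frac{p_{k-1}+N_k}{p_k+N_k}, \tag{5}$$
with strict inequality for $k=k_0$.

Let $\mathbf V^a$ be the layers preceding the signal layer of stage $\ell(k_0)$. Cut the later state layers at the thresholds. For a state layer $j$ inside $(p_k,p_{k-1}]$, define the genie signal
$$\mathbf S_j=\mathbf V_j+\theta_j\sum_{l<j}\mathbf V_l,\qquad\theta_j=\frac{v_j}{c_{j-1}+N_k}.$$
By (P1), $\mathbf S_j-\theta_j\mathbf Y_{N_k}$ has power $v_j(c_j+N_k)/(c_{j-1}+N_k)$. Hence
$$h(\mathbf S_j|\mathbf Y_{N_k})\le\tfrac12\log v_j-\tfrac12\log\frac{c_{j-1}+N_k}{c_j+N_k}. \tag{6}$$

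Let $\mathbf S^{(k)}$ collect the genie signals of the state layers in $(p_k,d_{k_0}]$. For $k\ge k_0-1$ put
$$\varphi_k(\tau)=h(\mathbf Y_\tau,\mathbf S^{(k)}|M^k,\mathbf V^a)-\sum_j\tfrac12\log v_j,$$
where the sum runs over the same layers. By (P3), $M_k$ is independent of $(M^{k-1},\mathbf V^a)$ for $k\ge k_0$. Therefore
$$I_k\le h(\mathbf Y_{N_k},\mathbf S^{(k-1)}|M^{k-1},\mathbf V^a)-h(\mathbf Y_{N_k},\mathbf S^{(k-1)}|M^k,\mathbf V^a).$$
Adjoin to the last entropy the genie signals of the layers in $(p_k,p_{k-1}]$, and apply (6). This gives
$$I_k+\omega_k\le\varphi_{k-1}(N_k)-\varphi_k(N_k). \tag{7}$$

By (P2), $h(\mathbf S^{(k)}|M^k,\mathbf V^a)\ge\sum_j\frac12\log v_j$. Thus
$$\varphi_k(\tau)=\delta_k+h(\mathbf Y_\tau|\mathbf S^{(k)},M^k,\mathbf V^a),\qquad \delta_k\ge0 .$$
It follows from (F2) that $e^{2\varphi_k(\tau)}-\tau$ is nonnegative and nondecreasing in $\tau$.

We now use downward induction, starting from $e^{2\varphi_K(N_K)}\ge p_K+N_K$. If $e^{2\varphi_k(N_k)}\ge p_k+N_k$, then (5) and (7) give $e^{2\varphi_{k-1}(N_k)}\ge p_{k-1}+N_k$. By monotonicity, the same holds with $N_{k-1}$ in place of $N_k$. At $k=k_0$ the inequality is strict, so
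$$h(\mathbf Y_{N_{k_0}}|M^{k_0-1},\mathbf V^a)>\tfrac12\log(d_{k_0}+N_{k_0}).$$
This contradicts (F1). ∎

### C. Proof of Theorem 2

We show that for every $\lambda\ge0$, some admissible threshold design has $\lambda I_1+I_2\le\lambda r_1+r_2$. For $\lambda\le1$, (F1) and (4) give
$$I_1+I_2\le I(M;\mathbf Y_s)\le\int_{\mathcal E}\frac{dz}{2(z+s)},$$
which is $r_2$ for the design with $p=d^*$. From now on $\lambda>1$. Put $x_\lambda=(w-\lambda s)/(\lambda-1)$.

A *genie* is a vector $S=(S_j)_{j\in\mathsf W}$ with $S_j=V_j+(\text{a linear function of }V^{j-1})$. For any threshold design and any genie, the map from the layers above $p$ to $(V_{\mathsf F},U,S)$ is unit triangular. Put $x=\mathrm{Var}(T|U,S)$ and $\omega=\int_{(0,p]\setminus\mathcal E}dz/(2(z+s))$. Define
$$\begin{aligned}\bar\Phi={}&\lambda h(Y_w,S)-(\lambda-1)\big[h(U,S)-h(V_{\mathsf B})\big]-h(V_{\mathsf W})\\&+\tfrac12\log(x+s)-\tfrac\lambda2\log(x+w)-\tfrac12\log s-\omega .\end{aligned}\tag{8}$$

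**Lemma 6.** There are an admissible threshold design and a genie such that $\lambda r_1+r_2=\bar\Phi$ and one of the following holds.

1. $x=x_\lambda$, and $I(U;V_{\mathsf F}|J)=0$ for $J=S$.
2. $p=0$, $x>x_\lambda$, and $I(U;V_{\mathsf F}|J)=0$ for $J=(Y_t,S)$. Here $t>w$ is defined by
$$\frac\lambda{x+w}-\frac1{x+s}=\frac{\lambda-1}{x+t}. \tag{9}$$
3. $p=d^*$, so that $U$ is empty, and $x<x_\lambda$. Moreover, $r_2=\bar\Phi$ for every value of $\lambda$ in (8).

The proof is in Appendix A. In case 3, increase $\lambda$ until $x_\lambda=x$. This turns case 3 into case 1 and only strengthens the inequality to be proved.

It remains to prove $\lambda I_1+I_2\le\bar\Phi$ in cases 1 and 2. We write the proof for case 2. For case 1, delete every term that contains $t$.

Form $\mathbf S$ and $\mathbf J$ from the layers of the code, using the coefficients of $S$. If $p$ cuts a signal layer, that layer does not enter $S$, so only state layers of the code need to be cut. Put $H(\tau)=h(\mathbf Y_\tau|\mathbf S,M_1)$.

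*Step 1: Reveal $\mathbf S$ to both receivers.* By (P2), $h(\mathbf S|M)\ge h(V_{\mathsf W})$. By (4), $h(\mathbf Y_s|\mathbf S,M)\ge\frac12\log s+\omega$. Hence
$$\begin{aligned}I_1&\le h(\mathbf Y_w,\mathbf S)-h(\mathbf S|M_1)-H(w),\\ I_2&\le h(\mathbf S|M_1)+H(s)-h(V_{\mathsf W})-\tfrac12\log s-\omega .\end{aligned}$$

*Step 2: Introduce the virtual receiver.* Fix a realization of $(\mathbf S,M_1)$, and let $e(\tau)$ be the corresponding entropy power. Concavity in (F2), together with (9), gives
$$\frac{e(w)}{x+w}\ge\frac1\lambda\,\frac{e(s)}{x+s}+\frac{\lambda-1}\lambda\,\frac{e(t)}{x+t}.$$
In case 1 the same inequality holds with the last ratio replaced by $1$. This follows from the entropy power inequality, since $(x+w)/(x+s)=\lambda$. Take logarithms, use their concavity, and average over realizations:
$$H(s)-\lambda H(w)+(\lambda-1)H(t)\le\tfrac12\big[\log(x+s)-\lambda\log(x+w)+(\lambda-1)\log(x+t)\big].$$

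*Step 3: Use the foreign layers.* Let $a$ be the index of the last foreign layer, or $0$ if there is none. By (P3), $\mathbf V^a$ is independent of $M_1$. Let $J'$ be $J$ without the components $S_j$, $j<a$, which are functions of $V^a$. By (F1) and (P2),
$$\begin{aligned}I(M_1;\mathbf J)&\le I(M_1;\mathbf J'|\mathbf V^a)\\&\le h(J'|V^a)-\sum_{j\in\mathsf W,\,j>a}\tfrac12\log v_j-\tfrac12\log t\\&=h(J|V_{\mathsf F})-h(V_{\mathsf W})-\tfrac12\log t .\end{aligned}$$

*Step 4: Bound the unconditional entropies.* We claim that
$$\lambda h(\mathbf Y_w,\mathbf S)-(\lambda-1)h(\mathbf J)\le\lambda h(Y_w,S)-(\lambda-1)h(J).$$
In case 1 the left side is $h(\mathbf S)+\lambda h(\mathbf Y_w|\mathbf S)$. In case 2, write $\mathbf Y_t=\mathbf Y_w+\mathbf Z'$. The left side is then $h(\mathbf Y_w,\mathbf S)+(\lambda-1)[h(\mathbf Z'|\mathbf J)-h(\mathbf Z')]$. In both cases (F1) proves the claim.

Now combine the four steps, using $h(\mathbf S|M_1)+H(t)=h(\mathbf J)-I(M_1;\mathbf J)$. We find that $\lambda I_1+I_2$ is at most the right side of (8), with $h(U,S)-h(V_{\mathsf B})$ replaced by
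$$I(V_{\mathsf F};J)+h(V_{\mathsf W})+\tfrac12\log\frac t{x+t}. \tag{10}$$
By unit triangularity, and because $p=0$ in case 2,
$$h(U,S)-h(V_{\mathsf B})=I(V_{\mathsf F};U,J)+h(V_{\mathsf W})+\tfrac12\log\frac t{x+t}.$$
This equals (10), since $I(U;V_{\mathsf F}|J)=0$. Thus $\lambda I_1+I_2\le\bar\Phi$. ∎

### D. Proof of Theorem 3

Let $c=c_0$, which we may assume positive. Fix distinct positive weights $\mu_k$. Such weight vectors are dense, so it suffices to find an admissible design, with at most one piece per user, such that $\sum\mu_kI_k\le\sum\mu_k\rho_k$.

We use the parameter $\gamma=1/\tau$ and put $\gamma_k=1/N_k$. User $k$ is *active* when $\gamma<\gamma_k$. Write $\mu_k(\gamma)=\mu_k1\{\gamma<\gamma_k\}$.

At each $\gamma$ we arrange the users in a list. Inactive users are on top, in order of index. Active users follow, in increasing order of a number $\eta_k(\gamma)$. The list is governed by the system
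$$u_k'=-u_k\Big(u_k+2\sum_{l\text{ below }k}u_l\Big),\qquad \eta_k'=-\mu_k(\gamma)+2\sum_lu_l\min(\eta_k,\eta_l). \tag{11}$$
It is solved backward from $\gamma_K$ to $0$, starting from $\eta(\gamma_K)=0$. For a nonempty set $B$ of users, put $d(B)=\max_{k\in B}d_k$.

**Lemma 7.** The system (11) has a solution with $u\ge0$ and the following properties.

- **(a)** $\eta_k=0$ for inactive users and $\eta_k>0$ for active ones. For $k\ne l$, the difference $\eta_k-\eta_l$ vanishes at most once on $[0,\min(\gamma_k,\gamma_l)]$. When two users swap as $\gamma$ decreases, the one of larger weight moves down.
- **(b)** The vector $\pi=u(0)$ satisfies $\sum_k\pi_k=c$ and $\sum_{k\in B}\pi_k\le d(B)$ for all nonempty $B$. Equality holds for each nonempty set of the form $\{k:\eta_k(0)>\theta\}$.

The proof is in Appendix B. Simultaneous swaps are performed as a sequence of adjacent transpositions.

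For a top segment $A$ of the list, put $m_A=\sum_{k\notin A}u_k$. By (11), $m_A'=-m_A^2$. So, as long as $A$ remains a top segment,
$$m_A=\frac{x_A}{1+\gamma x_A}$$
for a constant $x_A$. We prove that
$$\sum_k\mu_kI_k\le\frac12\sum_k\mu_k\int_0^{\gamma_k}u_k\,d\gamma=\sum_k\mu_k\rho_k \tag{12}$$
for a suitable design.

*Step 1: Reorder the messages.* Let $A_k(\gamma)$ be the set of users above $k$. Put
$$F(\gamma)=\sum_k\mu_k\,I\big(M_k;\mathbf Y_{1/\min(\gamma,\gamma_k)}\,\big|\,M_{A_k(\gamma)}\big).$$
Then $F(0)=0$ and $F(\gamma_K)\ge\sum\mu_kI_k$.

As $\gamma$ increases through a swap, a user $b$ moves above a user $a$ with $\mu_a<\mu_b$. If $A$ is the set above both, $F$ jumps by
$$-(\mu_b-\mu_a)\,I(M_a;M_b|\mathbf Y_{1/\gamma},M_A)\le0 .$$

Let $\hat m_A(\gamma)$ be the function in (F3) with $C=M_A$. It vanishes when $A$ contains all users. Between swaps we apply (F3) and sum by parts, obtaining
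$$\sum_k\mu_kI_k\le\frac12\int_0^{\gamma_K}\sum_A\Delta_A\,\hat m_A\,d\gamma . \tag{13}$$
The sum runs over the proper top segments at $\gamma$. Here $\Delta_A=\mu_b(\gamma)-\mu_a(\gamma)$, where $a$ is the last user in $A$ and $b$ is the first user outside it. For $A=\emptyset$, $\Delta_A=\mu_b(\gamma)$.

With $m_A$ in place of $\hat m_A$, the right side of (13) is the middle expression in (12). It therefore suffices to justify this replacement.

*Step 2: Compare the code with the solution.* For $A=\emptyset$ we have $\Delta_A\ge0$ and $\hat m_A\le c/(1+\gamma c)=m_A$.

For other $A$, put $y_A=\eta_b-\eta_a$. Where $y_A=0$, apart from finitely many points, both users are inactive and $\Delta_A=0$. Consider a maximal interval $(\alpha,\beta)$ on which $A$ is a top segment and $y_A>0$. Then $y_A(\beta)=0$. Also $y_A(\alpha)=0$ unless $\alpha=0$.

By (11), $y_A'=-\Delta_A+2m_Ay_A$. Define
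$$\phi(x)=\int_\alpha^\beta\Delta_A\,\frac x{1+\gamma x}\,d\gamma .$$
Integrating the equation for $y_A$ gives
$$\phi'(x_A)=\int_\alpha^\beta\frac{\Delta_A}{(1+\gamma x_A)^2}\,d\gamma=\frac{y_A(\alpha)}{(1+\alpha x_A)^2}. \tag{14}$$

By Lemma 7(a), as $\gamma$ decreases, $\mu_a(\gamma)$ can only rise and $\mu_b(\gamma)$ can only fall. So $\Delta_A$ is nondecreasing in $\gamma$. Choose $\gamma^*\in[\alpha,\beta]$ with $\Delta_A\le0$ to its left and $\Delta_A\ge0$ to its right.

By (F3), $\hat x(\gamma)=\hat m_A/(1-\gamma\hat m_A)$ is nonincreasing. Hence
$$\int_\alpha^\beta\Delta_A\,\hat m_A\,d\gamma\le\phi(\hat x(\gamma^*)).$$
The same sign pattern shows that $(1+\gamma^*x)^2\phi'(x)$ is nonincreasing in $x\ge0$. There are two possibilities.

- If (14) vanishes, then $x_A$ maximizes $\phi$ on $[0,\infty)$.
- Otherwise $\alpha=0$ and $y_A(0)>0$, and $\phi$ is nondecreasing on $[0,x_A]$. Lemma 7(b) gives $x_A=d(A^c)$. By (P3), the layers above level $d(A^c)$ are functions of $M_A$. Thus $\hat x(\gamma^*)\le\hat m_A(0)\le x_A$.

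In both cases $\phi(\hat x(\gamma^*))\le\phi(x_A)$. This proves the inequality in (12).

*Step 3: Build the design.* Discard the users with $\pi_k=0$, for whom $u_k\equiv0$. Order the others by increasing $\eta_k(0)$, breaking ties by increasing $\ell(k)$.

If $\eta_l(0)>\eta_k(0)$, apply Lemma 7(b) to $B=\{i:\eta_i(0)>\eta_k(0)\}$ and to $B\cup\{k\}$. Since $\pi_k>0$, we get $d_k>d_l$. Hence $\ell(k)$ is nondecreasing along our order. In this order, give user $k$ a piece $V_k$ of variance $\pi_k$ in stage $\ell(k)$.

By Lemma 7(b), the resulting profile arises from $v$ by moving variance to earlier signal layers. Such moves preserve $\mathcal V$. To move a fraction $\theta$ from stage $j$ to stage $j'<j$, replace $(a_{\ell j'},a_{\ell j})$, for $\ell\ge j$, by
$$\Big(\sqrt{a_{\ell j'}^2+\theta a_{\ell j}^2},\;\sqrt{1-\theta}\,a_{\ell j}\Big).$$
The powers are unchanged. By Minkowski's inequality, stage $j'$ gains at least the required variance, and any excess is removed by shrinking.

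Start with $U_k=V_k$ at $\gamma=0$, and let $\gamma$ increase. We maintain two identities, for all top segments $A$ and all active users $k$:
$$\mathrm{Var}(T|Y_{1/\gamma},U_A)=m_A,\qquad h(V_k)-h(U_k|Y_{1/\gamma},U_{A_k})=\frac12\int_0^\gamma u_k . \tag{15}$$
They hold at $\gamma=0$. Between swaps, both sides of each identity obey the same differential equation.

Suppose $b$ moves above $a$ at $\gamma=t>0$, with $A$ the set above both. By Lemma 7(a), $\eta_a(0)<\eta_b(0)$, so $V_a$ precedes $V_b$. Add to $U_b$ the multiple of $U_a$ that makes
$$I(U_a;U_b|Y_{1/t},U_A)=0 .$$
This keeps the form required by Definition 2, and it does not change (15) before the swap. The conditional independence preserves the second identity across the swap.

The function $\gamma\mapsto I(U_a;U_b|Y_{1/\gamma},U_A)$ has a minimum at $t$, so its derivative vanishes there. With $\mathrm m_B=\mathrm{Var}(T|Y_{1/t},U_B)$, this says
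$$\mathrm m_A-\mathrm m_{A\cup\{b\}}=\mathrm m_{A\cup\{a\}}-\mathrm m_{A\cup\{a,b\}}=u_b .$$
So the first identity is preserved as well.

Once user $k$ becomes inactive, the users above it are $1,\dots,k-1$, and none of these variables changes again. Hence $\rho_k=\frac12\int_0^{\gamma_k}u_k>0$. The design is admissible and gives the equality in (12). ∎

## VI. Conclusions

We have found the capacity region of the scalar Gaussian multi-stage action model in three cases. The first has messages arriving from the weakest receiver to the strongest, the second has two receivers, and the third has no random state. The same family of Gaussian designs is optimal in each.

We have not proved that this family is optimal when three or more receivers, an arbitrary order and random states occur together. In that setting two users may share a layer that enters the genie. The genie would then have to weight their pieces differently, and Lemma 5 does not separate those pieces. Receivers with several antennas are also outside our results.

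## Appendix A: Proof of Lemma 6

We maximize $\Phi=\lambda r_1+r_2$ over all threshold designs, and prove admissibility at the end. Put $\mathsf G=\mathsf F\cup\mathsf W$.

*1) The innovation genie.* Let $\xi=(\xi_j)_{j\in\mathsf G}$ be a nonsingular Gaussian vector. For $j\in\mathsf W$, let $S_j$ be $\xi_j$ plus a linear function of $\xi_{<j}$. Then
$$h(\xi_{\mathsf F}|S)=h(\xi)-h(S)\le\sum_{j\in\mathsf F}h(\xi_j|\xi_{<j}), \tag{16}$$
with equality when the $S_j$ are the innovations of $\xi$.

Apply this to the law of $V_{\mathsf G}$ given $(Y_s,U)$. Since $U$ and $(V_l)_{l\in\mathsf G,\,l<j}$ determine $V^{j-1}$, every genie satisfies
$$\sum_{j\in\mathsf F}I(V_j;Y_s,U|V^{j-1})\le I(V_{\mathsf F};Y_s,U,S), \tag{17}$$
and the innovations provide a genie with equality. Also,
$$r_1\le h(V_{\mathsf B})-h(U|Y_w,S), \tag{18}$$
with equality if and only if $I(U;S|Y_w)=0$.

Substitute these two bounds into $\Phi$, and use $h(Y_\tau,U,S)=h(U,S)+\frac12\log(x+\tau)$ and unit triangularity. The result is $\Phi\le\bar\Phi$, with equality when (17) and (18) are tight. Until step 5, $S$ is the innovation genie.

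*2) A maximizer exists.* Unit triangular row operations on $U$ do not change (3). So we may write $U_i=V_i+v_iq_i^{\mathsf T}V_{\mathsf G}$, with $q_i$ supported on indices smaller than $i$. Given $(Y_\tau,U)$, the precision matrix of $V_{\mathsf G}$ is
$$H_\tau=D^{-1}+\sum_{i\in\mathsf B}v_iq_iq_i^{\mathsf T}+\frac{gg^{\mathsf T}}{p+\tau},\qquad g=\mathbf 1-\sum_{i\in\mathsf B}v_iq_i,$$
where $D=\mathrm{diag}(v_j)_{j\in\mathsf G}$. Then
$$r_1=\tfrac12\log\frac{c_0+w}{p+w}-\tfrac12\log\det(DH_w).$$
The sum in $r_2$ is a smooth function $f(H_s)$ of the precision matrix.

Let the columns of $\Gamma$ span the null space of the innovation genie, with the $\mathsf F$ rows of $\Gamma$ forming the identity. By (16),
$$f(H)\le h(V_{\mathsf F})+\tfrac12\log\det(\Gamma^{\mathsf T}H\Gamma),$$
with equality at $H=H_s$. Hence $df=\frac12\mathrm{tr}(K_s\,dH)$ at $H_s$, where
$$K_s=\Gamma(\Gamma^{\mathsf T}H_s\Gamma)^{-1}\Gamma^{\mathsf T}\preceq H_s^{-1}\preceq K_w:=H_w^{-1}.$$

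If there is no shared layer, there is nothing to optimize. Otherwise, moving $p$ across state layers with $U$ fixed changes neither rate. We may therefore let $p$ range over the closed level interval of a shared layer $r$, whose upper piece has variance $v_r\ge0$.

In the variables $\zeta_i=\sqrt{v_i}\,q_i$, the function $\Phi$ extends continuously to $v_r=0$. We have $f(H_s)\le\frac12\log\det(DH_s)$ and $H_s\preceq(w/s)H_w$. Since $\lambda>1$, it follows that $\Phi\to-\infty$ as $\zeta\to\infty$.

At $v_r=0$, compare a nonzero $\zeta_r$ with $\zeta_r=0$. It raises $f$ by at most $\frac12\log(1+\zeta_r^{\mathsf T}K_s\zeta_r)$, and it lowers $\lambda r_1$ by $\frac\lambda2\log(1+\zeta_r^{\mathsf T}K_w\zeta_r)$. So it does not help, and the maximum is attained by an actual design.

*3) The derivative in $p$.* Consider a maximizer with $p$ in the closed interval of a shared layer $r$. Put $s'=p+s$, $w'=p+w$ and $z_\tau=q_r-g/(p+\tau)$. With $q_r$ held fixed, $\partial_pH_\tau=-z_\tau z_\tau^{\mathsf T}$. Also,
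$$\nabla_{q_r}\Phi=v_r(K_sz_s-\lambda K_wz_w).$$
If $v_r>0$, maximality gives
$$y:=\lambda K_wz_w=K_sz_s .$$
If $v_r=0$, then $q_r$ does not affect $\Phi$, and we choose it to satisfy this equation. This is possible because $\lambda K_w-K_s\succ0$.

Put $\Delta=1/s'-1/w'$, so that $z_w-z_s=\Delta g$. Then
$$2\partial_p\Phi=\frac1{s'}-\frac\lambda{w'}+\Delta\,g^{\mathsf T}y .$$

We now compute $g^{\mathsf T}y$. The vector $y$ lies in the range of $\Gamma$, and it satisfies $H_wy=\lambda z_w$ and $\Gamma^{\mathsf T}H_sy=\Gamma^{\mathsf T}z_s$. Hence
$$\Gamma^{\mathsf T}(H_w-\lambda H_s)y=\lambda\Delta\,\Gamma^{\mathsf T}g .$$
Multiply on the left by $g^{\mathsf T}\Gamma(\Gamma^{\mathsf T}H_\infty\Gamma)^{-1}$, and note that
$$\sigma^2:=g^{\mathsf T}\Gamma(\Gamma^{\mathsf T}H_\infty\Gamma)^{-1}\Gamma^{\mathsf T}g=x-p .$$
This gives
$$g^{\mathsf T}y=-\frac{\lambda\Delta\sigma^2}\Omega,\qquad\Omega=\lambda-1+\sigma^2\Big(\frac\lambda{s'}-\frac1{w'}\Big)>0 .$$
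Substituting and simplifying,
$$2\partial_p\Phi=\frac{(\lambda-1)^2\,(x_\lambda-x)}{\Omega\,s'w'} . \tag{19}$$

*4) The choice of $p$.* Take a maximizer. Let $[p_-,p_+]\subseteq[0,d^*]$ be the maximal interval containing its threshold whose interior meets no shared layer. This interval may be a single point. With $U$ fixed, every $p$ in it gives a maximizer.

On this interval $x$ is continuous in $p$. To see this, let $Z$ be the noise in $Y_s$. Let $\varepsilon_j$ be the innovations of $V_{\mathsf G}$ given $(Y_s,U)$. Then
$$\frac{s^2}{p+s}-\frac{s^2}{x+s}=\mathrm{Var}(Z|Y_s,U,S)-\mathrm{Var}(Z|Y_s,U,V_{\mathsf G})=\sum_{j\in\mathsf F}\frac{\mathrm{Cov}(Z,\varepsilon_j)^2}{\mathrm{Var}\,\varepsilon_j},$$
and the right side does not depend on $p$.

By (19), $p_+<d^*$ implies $x(p_+)\ge x_\lambda$, and $p_->0$ implies $x(p_-)\le x_\lambda$. By the intermediate value theorem, we can choose $p$ so that one of the following holds:

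- $x=x_\lambda$;
- $p=0$ and $x>x_\lambda$;
- $p=d^*$ and $x<x_\lambda$.

In the last case $U$ is empty, and (17) and (18) are tight regardless of $\lambda$. This is case 3. In the second case, the left side of (9) lies strictly between $0$ and $(\lambda-1)/(x+w)$, so $w<t<\infty$.

*5) Making (18) tight.* Take $i\in\mathsf B$ and $j\in\mathsf W$ with $j<i$. Replace $U_i$ by $U_i+\epsilon S_j$. The right side of (17) is unchanged, and (17) is tight at $\epsilon=0$. So $r_2$ has zero derivative at $\epsilon=0$. By maximality, so does $r_1$.

The derivative of $h(U|Y_w)$ is the coefficient of $U_i$ in the regression of $S_j$ on $(U,Y_w)$. That regression therefore involves only the $U_i$ with $i<j$. Subtract its $U$ part from $S_j$. The result is still a genie, and $(U,S)$ has the same span as before. So $x$ and the equality in (17) are preserved, and now $I(U;S|Y_w)=0$. Thus $\Phi=\bar\Phi$.

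*6) The Markov condition.* Fix this genie. Since $\bar\Phi\ge\Phi$ with equality at the maximizer, $\bar\Phi$ is stationary there. Consider the perturbations $U\mapsto U+\epsilon\Lambda V_{\mathsf F}$, for an arbitrary matrix $\Lambda$. They are allowed because foreign layers precede shared ones.

In case 2, (8) and (9) give
$$d\bar\Phi=-(\lambda-1)\,d\big[h(U,S)+\tfrac12\log(x+t)\big]=-(\lambda-1)\,dh(U|J).$$
In case 1 the term containing $t$ is absent, and the last expression is the same. So $dh(U|J)=0$ for every $\Lambda$. This means that the regression of $V_{\mathsf F}$ on $(U,J)$ does not involve $U$, that is, $I(U;V_{\mathsf F}|J)=0$.

*7) Admissibility.* Let $i\in\mathsf B$ and $\varepsilon=U_i-\mathbb E[U_i|J,U_{<i}]$. By step 6 we may add $V_{\mathsf F}$ to the conditioning, which then becomes equivalent to $(J,V^{i-1})$. Hence $\varepsilon=V_i-\mathbb E[V_i|J,V^{i-1}]$. By step 5,
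$$h(U_i|Y_w,U_{<i})=h(U_i|Y_w,J,U_{<i})\le h(\varepsilon|Y_w).$$
Either $\mathrm{Var}\,\varepsilon<v_i$, or $\varepsilon=V_i$, which is correlated with $Y_w$. In both cases the right side is less than $h(V_i)$, so $\rho_i>0$. ∎

## Appendix B: Proof of Lemma 7

Take $u(\gamma_K)$ in the simplex
$$\Sigma=\Big\{u\ge0:\sum_ku_k=\frac c{1+\gamma_Kc}\Big\}.$$
Along any solution, $\sum_ku_k=c/(1+\gamma c)$. Each $u_k$ is either positive throughout or identically zero, and $\eta$ is bounded.

The equation for $\eta$ is Lipschitz in $\eta$. It gives $\eta_k=0$ while $k$ is inactive and $\eta_k>0$ once $k$ is active. For two active users,
$$(\eta_k-\eta_l)'=-(\mu_k-\mu_l)+\kappa(\gamma)(\eta_k-\eta_l)$$
with $\kappa$ bounded. Since $\mu_k\ne\mu_l$, the difference vanishes at most once, and in the direction stated in (a).

In particular, the values at any $\gamma$ determine the order of the list just below $\gamma$. A solution can therefore be constructed uniquely on finitely many intervals of constant order.

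The solution depends continuously on $u(\gamma_K)$. Indeed, along a convergent sequence of initial values, the Arzelà–Ascoli theorem gives uniformly convergent subsequences of solutions. Any limit satisfies the equation for $\eta$, whose right side is continuous in $(u,\eta)$. Its active users therefore tie at only finitely many points. Hence the lists converge almost everywhere, and the limit satisfies the equation for $u$ as well. Uniqueness identifies the limit.

Let $\mathcal P$ be the polytope of vectors $\pi\ge0$ with $\sum_k\pi_k=c$ and $\sum_{k\in B}\pi_k\le d(B)$ for all nonempty $B$. For $\eta\ge0$ and $\pi\in\mathcal P$,
$$\langle\eta,\pi\rangle=\int_0^\infty\sum_{k:\eta_k>\theta}\pi_k\,d\theta\le\int_0^\infty d(\{k:\eta_k>\theta\})\,d\theta,$$
where $d(\emptyset)=0$. To attain equality, list the users by decreasing $\eta_k$, and give each the increment of the running maximum of the $d_k$. This vector lies in $\mathcal P$, because the increments are the lengths of disjoint subintervals of $(0,d_k]$ and $\max_kd_k=c$. Thus every maximizer of $\langle\eta,\cdot\rangle$ on $\mathcal P$ satisfies the equalities in (b).

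Apply Kakutani's fixed point theorem [22] to the correspondence on $\Sigma\times\mathcal P$ given by
$$(u(\gamma_K),\pi)\mapsto\operatorname*{arg\,max}_{u^*\in\Sigma}\langle u^*,\pi-u(0)\rangle\times\operatorname*{arg\,max}_{\pi^*\in\mathcal P}\langle\eta(0),\pi^*\rangle .$$
It has nonempty convex values and a closed graph. At a fixed point, let $\theta=\max_k(\pi_k-u_k(0))$. On the support of $u(\gamma_K)$ we have $\pi_k-u_k(0)=\theta$. Off the support we have $\pi_k-u_k(0)=\pi_k\ge0$. These differences sum to zero, so $\theta=0$ and $\pi=u(0)$. This proves (b). ∎

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[2] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. ISIT*, 2004.

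[4] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] A. Somekh-Baruch, S. Shamai and S. Verdú, "Cooperative multiple-access encoding with states available at one transmitter," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] L. Dikstein, H. H. Permuter and S. Shamai, "MAC with action-dependent state information at one encoder," arXiv:1212.4626.

[8] Y. Steinberg and T. Weissman, "The degraded broadcast channel with action-dependent states," *Proc. ISIT*, 2012.

[9] B. Ahmadi and O. Simeone, "On channels with action-dependent states," arXiv:1202.4438.

[10] Y. Steinberg, "The degraded broadcast channel with non-causal action-dependent side information," *Proc. ISIT*, 2013.

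[11] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

[12] R. Duan and Y. Liang, "Bounds and capacity theorems for cognitive interference channels with state," arXiv:1207.0016.

[13] D. Maamari, D. Tuninetti and N. Devroye, "Approximate sum-capacity of K-user cognitive interference channels with cumulative message sharing," arXiv:1301.6198.

[14] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[16] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[17] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

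[18] A. Gohari and C. Nair, "Outer bounds for multiuser settings: the auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[20] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[21] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[22] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.
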